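# An Elementary Proof of the Error Bound for Deep Approximate Policy Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kang et al. stated a nonasymptotic error bound for deep approximate policy iteration (DAPI), in which each policy is evaluated by minimizing a minimax average Bellman error over rectified linear unit (ReLU) ResNets on α-mixing data. We give a short, self-contained proof of this bound. Its only nontrivial external inputs are three textbook results: Carathéodory's theorem, Warren's bound on sign patterns, and the Vapnik–Chervonenkis inequality for independent samples. For the statistical error, we replace each observation by one of finitely many simplices, after which well-separated observations are almost independent. For the approximation error, we let the network read binary digits, consult a table, and do schoolbook arithmetic. The weights remain unrestricted, the rate and the polynomial dependence on the dimension are retained, and no density is required of the sampling distribution.**

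***Index Terms*— α-mixing, approximate policy iteration, bit extraction, minimax loss, ReLU networks, simplicial partition.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\rho(y)$ | $\max\{y,0\}$, applied coordinatewise. |
| $\lambda f$ | Integral of $f$ against the measure $\lambda$. |
| $C$, $C_s$ | Positive constants, respectively absolute and depending only on $s$, which may change between occurrences. |
| $y\lesssim y'$ | $y\le C'y'$, where $C'$ depends only on the parameters listed in Theorem 3. |
| $N$, $\tau$ | $N=n^{\eta/(1+\eta)}$ and $\tau=N^{1/(d+2\zeta)}$. |

## I. Introduction

Approximate policy iteration is a method of reinforcement learning that alternates between estimating the action-value function of a policy and acting greedily on the estimate [2], [3], [4]. Kang et al. [1] studied the version that performs the estimation with ReLU ResNets and the minimax average Bellman error of Xie and Jiang [5]. Their main result [1, Theorem 4] concerns $\zeta$-Hölder problems in dimension $d$, with exponentially α-mixing batches of effective size $N$. It bounds the error of the final policy by $N^{-\zeta/(2d+4\zeta)}(\log n)^{3/2}$ times a power of $d$, plus a term that decays geometrically in the number of iterations.

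The argument in [1] is the only one we know for this theorem. It imports an error propagation theorem [3], [4], a Bernstein inequality for α-mixing sequences [8], bounds on covering numbers and pseudodimension [9], [10], and the approximation theorem of [11], which builds on [12]. Related results have different hypotheses. The analysis in [6] concerns convolutional networks and $\mathcal C$-mixing data; see also the survey [7]. The bounds for dependent data in [13], [14] restrict the weights, while [15] allows arbitrary weights but assumes β-mixing.

We prove the theorem without any of these imported results. We also avoid three steps of [1] that do not follow as written.

1. The proof of [1, Lemma A.2] inserts independent signs into a sum of dependent terms. This erases their covariances, so it need not preserve the law of the sum.
2. The squared Bellman residual is bounded by a supremum over Hölder test functions, although the residual of a network need not belong to the Hölder class.
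3. A bound on each expected residual is used as a bound on the expected maximum over all iterations.

Our proof has three parts, whose sources are as follows.

*Reduction to one iteration.* We take expectations directly in the pointwise recursion of [2], [3], keeping the iterations separate as in [4]. We then test the residual against its two summands one at a time. Linearity of the loss in the test function is also exploited in [5].

*Statistical error.* For variables with finitely many values, α-mixing controls the total variation distance to independence. This observation underlies Bradley's coupling [17], and it permits blocking in the manner of [16]. We discretize by simplices on most of which any given network is affine. Such decompositions go back to Matoušek [18], and our construction adapts the net-and-Carathéodory argument of Braverman et al. [19]. Signs are counted layer by layer as in [20], [10]. We have not seen these tools combined to treat unrestricted networks under α-mixing.

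*Approximation error.* Storing Taylor coefficients and recovering them by bit extraction is an established technique [20], [21], [12], [11]; Nagler [22] gives a sharp version and streamlines several of its components. Here both width and depth are large, so the table lookup takes two formulas and the remaining work fits in a Boolean circuit. No interpolation network, approximate multiplier, or analysis near cell boundaries is needed. Simulating circuits by networks is classical; see [23] for a recent treatment.

Sections II and III fix the setting. Section IV states the ingredients, Section V states the error bounds, and Section VI concludes. All proofs are in the Appendix.

## II. Background

### A. Markov Decision Process

Consider a Markov decision process with state-action space $\mathcal X\times\mathcal A\subseteq[0,1]^d$, transition kernel $P$, rewards in $[0,R_{\max}]$, and discount factor $\gamma\in[0,1)$. For a policy $\pi$, put

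$$P^\pi Q(x,a)=\int Q(x',a')\,\pi(da'|x')P(dx'|x,a),\qquad \mathcal T^\pi Q(x,a)=\mathbb ER(x,a)+\gamma P^\pi Q(x,a).$$

The action-value function $Q^\pi$ is the bounded fixed point of $\mathcal T^\pi$, and $0\le Q^\pi\le R_{\max}/(1-\gamma)$. As in [1], there is an optimal policy $\pi^*$, and $Q^*=Q^{\pi^*}$. A greedy policy for $Q$ is a map $\pi$ with $\pi(x)\in\arg\max_aQ(x,a)$.

A batch is a strictly stationary sequence $Z_i=(X_i,A_i,R_i,X_i')$, $1\le i\le n$, where $n\ge2$. The pair $(X_i,A_i)$ has law $\mu$. Given this pair, $R_i$ follows the reward distribution and $X_i'$ follows $P(\cdot|X_i,A_i)$.

### B. ResNet With ReLU Activation

Let $\mathcal N_p(W,L)$ be the class of feedforward ReLU networks $\mathbb R^p\to\mathbb R$ with $L$ hidden layers of $W$ units and arbitrary real weights. Smaller networks are included by padding. The *preactivations* of a network are the arguments of its $WL$ ReLUs, together with its output.

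A residual block is a map $y\mapsto y+h(y)$, where $h$ consists of a fixed number $N_0$ of ReLU layers. A ResNet has $K-1\ge1$ blocks, each followed by one ReLU layer, and an affine output. Its depth is $\mathcal D=(N_0+1)(K-1)+1$. Let $\mathcal F$ be the class of these networks that have at most $\mathcal W\ge d$ units per layer and are bounded in absolute value by $\mathcal B$. This is the class $\mathcal F^K$ of [1]. Apart from boundedness, we use only

$$\{f\in\mathcal N_d(\mathcal W,K-1):|f|\le\mathcal B\}\subseteq\mathcal F\subseteq\mathcal N_d(3\mathcal W,\mathcal D).\tag{1}$$

For the first inclusion, set every $h$ to zero. For the second, carry the input of each block through it as $\rho(y)-\rho(-y)$.

## III. Deep Approximate Policy Iteration

For a deterministic policy $\pi$, define

$$\mathcal L(Q,O)=\mu\big[O\,(Q-\mathcal T^\pi Q)\big],$$

$$\widehat{\mathcal L}(Q,O)=\frac1n\sum_{i=1}^nO(X_i,A_i)\big[Q(X_i,A_i)-R_i-\gamma Q(X_i',\pi(X_i'))\big].$$

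Conditioning on $(X_i,A_i)$ shows that each summand has mean $\mathcal L(Q,O)$. For a class $\mathcal G$, write $\mathcal L_{\mathcal G}(Q)=\sup_{O\in\mathcal G}|\mathcal L(Q,O)|$.

**Algorithm 1 (DAPI [1]).** Fix an initial function $Q_0$ and an integer $J\ge2$. For $j=1,\dots,J-1$:

1. Let $\pi_j$ be greedy for $Q_{j-1}$.
2. Draw a new batch, independently of the earlier ones.
3. With $\pi=\pi_j$, choose $Q_j\in\arg\min_{Q\in\mathcal F}\sup_{O\in\mathcal F}|\widehat{\mathcal L}(Q,O)|$.

Return a greedy policy $\pi_J$ for $Q_{J-1}$.

The algorithm presupposes that the greedy actions and minimizers exist and are chosen measurably. Any such choice is allowed.

## IV. Error Analysis

*Definition 1 (Concentration Coefficients):* For a probability measure $\nu$ on $\mathcal X\times\mathcal A$, let $c_{\nu,\mu}(m)$ be the least constant such that $\nu P^{\pi_1}\cdots P^{\pi_m}\le c_{\nu,\mu}(m)\,\mu$ for every sequence of $m$ policies. We assume that

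$$C_{\nu,\mu}:=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c_{\nu,\mu}(m)<\infty.$$

*Definition 2 (Hölder Class):* Let $\zeta=s+r$, with an integer $s\ge0$ and $r\in(0,1]$. The class $\mathcal H=\mathcal H^\zeta$ consists of the functions on $[0,1]^d$ whose partial derivatives of order at most $s$ are bounded by $B$, and whose derivatives of order $s$ are $r$-Hölder with constant $B$ in the maximum norm. As in [1, Lemma 3], $\mathcal B$ also bounds this class, that is, $B\le\mathcal B$.

Write $\varepsilon_j=Q_j-\mathcal T^{\pi_j}Q_j$ for the Bellman residual.

**Proposition 1 (Error Propagation):** The output of Algorithm 1 satisfies

$$\mathbb E\|Q^*-Q^{\pi_J}\|_{L_2(\nu)}\le\frac{2\gamma C_{\nu,\mu}^{1/2}}{(1-\gamma)^2}\max_{1\le j<J}\mathbb E\|\varepsilon_j\|_{L_2(\mu)}+\frac{\gamma^JR_{\max}}{1-\gamma}.$$

The maximum is outside the expectation, so it suffices to study one iteration. Fix $j$, take $\pi=\pi_j$, and set $G=3\mathcal B+R_{\max}$. The statistical and approximation errors are

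$$\mathcal E_{\rm sta}=\sup_{Q,O\in\mathcal F}|\widehat{\mathcal L}(Q,O)-\mathcal L(Q,O)|,\qquad \mathcal E_{\rm app}=\sup_{f\in\mathcal H}\inf_{\phi\in\mathcal F}\|f-\phi\|_{L_1(\mu+\mu P^\pi)}.$$

**Lemma 1:** If $Q^\pi\in\mathcal H$, then $\mathcal L_{\mathcal H}(Q_j)\le2\mathcal E_{\rm sta}+G\mathcal E_{\rm app}$. If also $\mathcal T^\pi Q_j\in\mathcal H$, then

$$\|\varepsilon_j\|_{L_2(\mu)}^2\le4\mathcal E_{\rm sta}+2G\mathcal E_{\rm app}.$$

### A. Statistical Error

*Definition 3 (α-Mixing):* For a sequence $(V_i)$, let $\alpha_m$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over all $t$, all $E\in\sigma(V_i:i\le t)$, and all $E'\in\sigma(V_i:i\ge t+m)$.

**Theorem 1:** Let $V_1,\dots,V_n\in[0,1]^p$ have common law $\lambda$, empirical measure $\lambda_n$, and mixing coefficients $\alpha_m$. If $W\ge p$, $L\ge1$, and $1\le m\le n$, then

$$\mathbb E\sup_{g\in\mathcal N_p(W,L)}\big|(\lambda_n-\lambda)\mathbf 1\{g>0\}\big|\le CWL\sqrt{\frac{m\log(nWL)}{n}}+\alpha_m\,e^{Cp^3(WL+\log n)}.$$

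*Remark 1:* In our application $\alpha_m$ is exponentially small in $N$, whereas $WL$ is at most $\sqrt N$ up to logarithms. Very crude counting therefore suffices for the second term.

### B. Approximation Error

**Theorem 2:** Let $f\in\mathcal H$, let $k\ge1$ be an integer, and let $\lambda$ be any probability measure on $[0,1]^d$. There is a feedforward ReLU network $\phi$, with width and depth at most $C_sd^sk2^{kd}$, such that $|\phi|\le B$ and

$$\|f-\phi\|_{L_1(\lambda)}\le C_sBd^s16^{-k\zeta}.$$

## V. Nonasymptotic Error Bounds

The width and depth in [1] are of order $\tau^{d/4}\log n=N^{d/(4(d+2\zeta))}\log n$. Precisely, we fix any $\kappa\ge1$ and assume

$$\frac1\kappa\le\frac{\mathcal D}{\tau^{d/4}\log n}\le\kappa,\qquad \frac1\kappa\le\frac{\mathcal W}{\tau^{d/4}\log n}\le\kappa d^{s+1}.\tag{2}$$

Thus the width may either include or omit the factor $d^{s+1}$ of [1, Theorem 2].

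**Theorem 3:** Suppose that (2) holds, that $Q^{\pi_j}\in\mathcal H$ for $1\le j<J$, and that each batch satisfies $\alpha_m\le\bar\alpha\exp(-\bar am^\eta)$ with $\bar\alpha,\bar a,\eta>0$. Then, at every iteration,

$$\mathbb E(\mathcal E_{\rm sta}+\mathcal E_{\rm app})\lesssim d^{s+1/2}N^{-\zeta/(d+2\zeta)}(\log n)^3.\tag{3}$$

The same bound holds for the excess risk $\mathbb E[\mathcal L_{\mathcal H}(Q_j)-\mathcal L_{\mathcal H}(Q^{\pi_j})]$. The implied constants depend only on $B,s,R_{\max},\mathcal B,\eta,\bar a,\bar\alpha$ and the fixed architectural constants $\kappa,N_0$.

*Assumption 1 (Completeness):* For $1\le j<J$, the operator $\mathcal T^{\pi_j}$ maps $\mathcal F$ into $\mathcal H$.

**Theorem 4:** Under Assumption 1 and the hypotheses of Theorem 3,

$$\mathbb E\|Q^*-Q^{\pi_J}\|_{L_2(\nu)}\le\frac{C'\gamma C_{\nu,\mu}^{1/2}}{(1-\gamma)^2}\,d^{s/2+1/4}\Big(n^{\frac{\eta}{1+\eta}}\Big)^{-\frac{\zeta}{2d+4\zeta}}(\log n)^{3/2}+\frac{\gamma^JR_{\max}}{1-\gamma},$$

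where $C'$ depends only on the parameters listed in Theorem 3.

*Remark 2:* This implies [1, Theorem 4]. The dimension factor there is $d^{s/2+\max\{\zeta,1\}/4}$, and the last term is $2\gamma^{1+J/2}R_{\max}/(1-\gamma)^2$. Both are at least as large as ours. The constant there also depends on $c_{\mu,\mu}(1)$.

*Remark 3:* We omit the assumption in [1] that $\mu$ has a Lebesgue density. This matters because a deterministic policy concentrates state-action pairs on a graph, so a density in all $d$ coordinates conflicts with $C_{\nu,\mu}<\infty$. Theorem 4 has no such conflict and covers, for example, finite action sets.

## VI. Conclusion

The error bound for DAPI follows from a pointwise recursion, linearity of the loss, a discretization by simplices, and a table lookup. Mixing enters only through its definition, and smoothness only through Taylor's formula. We have not tried to improve the exponent of $n$.

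## Appendix

We use the following classical facts. Simplices may have any dimension up to that of the ambient space.

**(F1) Carathéodory's theorem** [24, Chs. 7–8]. Each point of a polytope lies in the relative interior of a simplex spanned by vertices of the polytope. Each element of a line-free polyhedral cone in $\mathbb R^k$ is a sum of at most $k$ vectors on extreme rays. On each extreme ray, $k-1$ linearly independent defining constraints are tight.

**(F2) Warren's bound** [25], [26]. For $M,l,v\ge1$, any $M$ real polynomials of degree at most $l$ in $v$ variables realize at most $(22lM)^v$ sign vectors in $\{-,0,+\}^M$.

**(F3) Vapnik–Chervonenkis inequality** [27, Ch. 3]. Suppose that a class of indicator functions has at most $T$ restrictions to any $q$ points. If $\lambda_q$ is the empirical measure of $q$ independent draws from $\lambda$, then $\mathbb E\sup_f|\lambda_qf-\lambda f|\le C\sqrt{\log(2T)/q}$.

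All suprema under expectations below can be restricted to countable subclasses, so they are measurable.

### A. Proof of Proposition 1

*Proof:* Write $P_j=P^{\pi_j}$, $P_*=P^{\pi^*}$, and $e_j=Q^*-Q^{\pi_j}\ge0$. The positive operator $\Gamma_i=\sum_{k\ge0}(\gamma P_i)^k$ inverts $I-\gamma P_i$, so

$$Q_j-Q^{\pi_i}=\Gamma_i(Q_j-\mathcal T^{\pi_i}Q_j).$$

The bracket equals $\varepsilon_j$ for $i=j$, and is at most $\varepsilon_j$ for $i=j+1$ by greediness. Greediness also gives $P_*Q_j\le P_{j+1}Q_j$. Hence

$$\begin{aligned}e_{j+1}&=\gamma P_*Q^*-\gamma P_{j+1}Q^{\pi_{j+1}}\\&\le\gamma P_*(Q^*-Q_j)+\gamma P_{j+1}(Q_j-Q^{\pi_{j+1}})\\&\le\gamma P_*e_j+\gamma(P_*\Gamma_j+P_{j+1}\Gamma_{j+1})|\varepsilon_j|.\end{aligned}$$

The first line with $j=0$ gives $e_1\le\gamma R_{\max}/(1-\gamma)$. Iterating, we obtain

$$e_J\le\frac{\gamma^JR_{\max}}{1-\gamma}+\sum_{j=1}^{J-1}\gamma^{J-j}P_*^{J-1-j}(P_*\Gamma_j+P_{j+1}\Gamma_{j+1})|\varepsilon_j|.$$

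Expand each $\Gamma_i$. For every $m\ge1$, at most $2m$ terms contain exactly $m$ transition operators, and each of them has coefficient $\gamma^m$. By Jensen's inequality and Definition 1, a product of $m$ transition operators maps $L_2(\mu)$ to $L_2(\nu)$ with norm at most $c_{\nu,\mu}(m)^{1/2}$. Take norms and then expectations. The result follows because Cauchy–Schwarz and $\sum_m m\gamma^{m-1}=(1-\gamma)^{-2}$ give

$$\sum_{m\ge1}2m\gamma^mc_{\nu,\mu}(m)^{1/2}\le\frac{2\gamma C_{\nu,\mu}^{1/2}}{(1-\gamma)^2}.\qquad\square$$

### B. Proof of Lemma 1

*Proof:* For $\phi\in\mathcal F$, we have $\phi-\mathcal T^\pi\phi=(I-\gamma P^\pi)(\phi-Q^\pi)$, and so $\mathcal L_{\mathcal F}(\phi)\le\mathcal B\|\phi-Q^\pi\|_{L_1(\mu+\mu P^\pi)}$. Since $Q_j$ minimizes the empirical loss,

$$\mathcal L_{\mathcal F}(Q_j)\le2\mathcal E_{\rm sta}+\inf_{\phi\in\mathcal F}\mathcal L_{\mathcal F}(\phi)\le2\mathcal E_{\rm sta}+\mathcal B\mathcal E_{\rm app}.$$

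Next, $|\varepsilon_j|\le2\mathcal B+R_{\max}$, so approximating each test function in $\mathcal H$ from $\mathcal F$ gives

$$\mathcal L_{\mathcal H}(Q_j)\le\mathcal L_{\mathcal F}(Q_j)+(2\mathcal B+R_{\max})\mathcal E_{\rm app}.$$

This proves the first claim. The second follows from

$$\|\varepsilon_j\|_{L_2(\mu)}^2=\mathcal L(Q_j,Q_j)-\mathcal L(Q_j,\mathcal T^\pi Q_j)\le\mathcal L_{\mathcal F}(Q_j)+\mathcal L_{\mathcal H}(Q_j).\qquad\square$$

### C. Preliminary Lemma for Theorem 1

A function *splits* a simplex if it is positive at one vertex and negative at another.

**Lemma A.1:** Let $\lambda$ be a probability measure on $[0,1]^p$, and let $0<\epsilon\le1/2$. One can measurably assign to each $z\in[0,1]^p$ a simplex $\Delta(z)$ containing $z$ in its relative interior, using at most $(p/\epsilon)^{Cp^3}$ simplices, so that

$$\lambda\{z:\ell\text{ splits }\Delta(z)\}\le\epsilon\quad\text{for every affine function }\ell.$$

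*Proof:* Call a set $\{h<0<h'\}$, with $h,h'$ affine, a *wedge*. By (F2), wedges have at most $(22q)^{2p+2}$ restrictions to $q$ points. By (F3), some sample $S$ of size at most $(p/\epsilon)^C$ therefore meets every wedge of measure at least $\epsilon/(p+1)^2$. Add to $S$ the vertices of a simplex containing the cube.

For each hyperplane spanned by points of $S$, choose a pair $\pm h$ of affine functions defining it. Let $H$ be the set of these functions, so $|H|\le2|S|^p$. Put

$$\Pi(z)=\{y:h(y)\ge0\text{ for all }h\in H\text{ with }h(z)\ge0\}.$$

This set contains $z$ and lies in the enclosing simplex, so it is a polytope. Each of its vertices is determined by $p$ members of $H$. Let $\Delta(z)\subseteq\Pi(z)$ be the first simplex, in a fixed enumeration, supplied by (F1). There are at most $|H|^{p(p+1)}\le(p/\epsilon)^{Cp^3}$ possibilities.

Given $\ell$, consider the cone of affine functions that are nonnegative on $S\cap\{\ell\ge0\}$ and nonpositive on the rest of $S$. It contains $\ell$, and it contains no line because $S$ affinely spans $\mathbb R^p$. Its extreme rays vanish at $p$ affinely independent points of $S$, so they are generated by members of $H$. By (F1), $\ell$ is a nonnegative combination of at most $p+1$ functions $h_i\in H$ lying in this cone.

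No wedge $\{h_i<0<h_{i'}\}$ meets $S$, so the union of these wedges has measure at most $\epsilon$. For $z$ outside the union, the numbers $h_i(z)$ are all nonnegative or all nonpositive. As $H=-H$, the $h_i$ keep that common weak sign throughout $\Pi(z)$. So does $\ell$, which therefore does not split $\Delta(z)$. $\square$

### D. Proof of Theorem 1

*Proof:* Apply Lemma A.1 with $\epsilon=4^{-WL}/n$. Since $p\le W$, the number of simplices is $M\le e^{Cp^3(WL+\log n)}$. For a network $g$, define

$$a_g(z)=\mathbf 1\{g>0\text{ at some vertex of }\Delta(z)\},$$

$$b_g(z)=\mathbf 1\{\text{some preactivation of }g\text{ splits }\Delta(z)\}.$$

*Step 1 (Discretization).* Replacing each ReLU of $g$ by zero or by the identity makes all preactivations affine. Over all such replacements, at most $(WL+1)2^{WL}\le4^{WL}$ affine functions arise.

Suppose that no preactivation before layer $l$ splits a simplex. By induction on the layers, each earlier ReLU acts on that simplex as zero or as the identity. Hence each preactivation in layer $l$ agrees there with one of the affine functions above.

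Applying this to the first layer with a split gives $\lambda b_g\le4^{WL}\epsilon=1/n$. If $b_g(z)=0$, it shows that $g$ is affine and of one weak sign on $\Delta(z)$. In that case $\mathbf 1\{g(z)>0\}=a_g(z)$, because $z$ is in the relative interior. Thus $|\mathbf 1\{g>0\}-a_g|\le b_g$, and

$$|(\lambda_n-\lambda)\mathbf 1\{g>0\}|\le|(\lambda_n-\lambda)a_g|+|(\lambda_n-\lambda)b_g|+2/n.\tag{4}$$

The right side depends on the data only through the simplices $\Delta(V_i)$.

*Step 2 (Independence).* Group the indices by their residue modulo $m$. Each group has size $q\ge\lfloor n/m\rfloor\ge n/(2m)$. Since $\lambda_n$ is a convex combination of the groups' empirical measures, it suffices to bound the two deviations on the right of (4) for one group.

Let $\Delta_1,\dots,\Delta_q$ be its simplices, and let $Y=(\Delta_1,\dots,\Delta_{i-1})$. The total variation distance between the law of $(Y,\Delta_i)$ and the product of its marginals is

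$$\sum_\delta\sum_y\big[\mathbb P(Y=y,\Delta_i=\delta)-\mathbb P(Y=y)\mathbb P(\Delta_i=\delta)\big]_+\le M\alpha_m.$$

Indeed, each inner sum is at most $\alpha_m$, by Definition 3 applied to the set of $y$ with a positive bracket. Telescoping over $i$ shows that $(\Delta_1,\dots,\Delta_q)$ is within $nM\alpha_m$ of an independent sample in total variation. Both suprema over $g$ lie in $[0,1]$. Passing to an independent sample thus changes the sum of their expectations by at most $2nM\alpha_m$.

*Step 3 (Counting).* On $q$ fixed simplices, $a_g$ and $b_g$ are determined by the signs of the preactivations at no more than $(p+1)q\le2Wn$ vertices. The network has at most $4W^2L$ parameters. Once the signs in the earlier layers are fixed, the values in the next layer are at most $2W^2n$ polynomials in these parameters, each of degree at most $L+1$. Applying (F2) to the $L+1$ layers in turn bounds the number of sign patterns by

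$$\big(44(L+1)W^2n\big)^{4W^2L(L+1)}\le e^{CW^2L^2\log(nWL)}.$$

By (F3), each expected supremum for the independent sample is at most $CWL\sqrt{m\log(nWL)/n}$. This absorbs the term $2/n$ in (4), and adding $2nM\alpha_m$ proves the theorem. $\square$

### E. Preliminary Lemma for Theorem 2

An *extended network* may use identity units and threshold units $\mathbf 1\{y\ge0\}$ as well as ReLUs. Replace the new units by

$$\rho(y)-\rho(-y)\qquad\text{and}\qquad\rho(\Lambda y+1)-\rho(\Lambda y),$$

respectively. This at most doubles the width. For each fixed input, induction on the layers shows that the output is unchanged for all large $\Lambda$. Hence an extended network is a pointwise limit of ReLU networks of the same depth and twice the width.

For $y_0\in[0,1]$, the recursion

$$\xi_t=\mathbf 1\{2y_{t-1}\ge1\},\qquad y_t=2y_{t-1}-\xi_t\tag{5}$$

produces one binary digit per two layers, and $0\le y_0-\sum_{t\le b}\xi_t2^{-t}\le2^{-b}$ for every $b$. If $y_0<1$ has a terminating expansion, (5) returns that expansion.

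**Lemma A.2:** Every table $F:\{1,\dots,w\}^4\to\{0,1\}$ is computed by an extended network of width and depth at most $Cw$.

*Proof:* From the input $(i_1,i_2,i_3,i_4)$, compute the $4w$ indicators $\mathbf 1\{i_l=a\}=\mathbf 1\{i_l\ge a\}-\mathbf 1\{i_l\ge a+1\}$, and carry them through all layers. Put $\theta(a,b,c)=\sum_{t=1}^wF(a,b,c,t)2^{-t}\in[0,1)$. Then

$$\theta(i_1,i_2,i_3)=\sum_{c=1}^w\sum_{b=1}^w\rho\Big(\sum_{a=1}^w\theta(a,b,c)\mathbf 1\{i_1=a\}+\mathbf 1\{i_2=b\}+\mathbf 1\{i_3=c\}-2\Big),$$

since every term with $(b,c)\ne(i_2,i_3)$ vanishes. Evaluate this with a running sum and one layer of $w$ ReLUs for each $c$. Apply (5) to the result for $w$ steps, and accumulate

$$\sum_{t=1}^w\rho\big(\xi_t+\mathbf 1\{i_4=t\}-1\big)=F(i_1,i_2,i_3,i_4).\qquad\square$$

### F. Proof of Theorem 2

*Proof:* Set $w=2^{kd}$ and $b=4k(s+1)$, so that $2^{-b}\le16^{-k\zeta}$. For $u\in[0,1]^d$, let $u_0$ and $\tilde u$ be its coordinatewise truncations by (5) to $4k$ and $b$ digits. For each multi-index $\beta$ with $|\beta|\le s$, round $\partial^\beta f(u_0)/(B\beta!)$ to a nearest multiple $c_\beta(u_0)\in[-1,1]$ of $2^{-b}$. There are at most $(d+1)^s$ such indices. Define

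$$\tilde f(u)=B\sum_{|\beta|\le s}c_\beta(u_0)(\tilde u-u_0)^\beta.$$

Since $\sum_{|\beta|=s}1/\beta!=d^s/s!$, the Taylor polynomial of $f$ at $u_0$ differs from $f(u)$ by at most $Bd^s16^{-k\zeta}$. Rounding the coefficients and replacing $u$ by $\tilde u$ changes each term by at most $B(s+1)2^{-b}$. Therefore

$$\sup_u|f(u)-\tilde f(u)|\le C_sBd^s16^{-k\zeta}.\tag{6}$$

An extended network computes $\tilde f$ exactly, in three stages.

1. *Read.* Extract the digits of $\tilde u$ by (5), and carry them along. This needs width and depth at most $C_skd\le C_sw$.
2. *Look up.* Split the $4kd$ digits of $u_0$ into four equal groups. Each group encodes, affinely, an integer in $\{1,\dots,w\}$. Every $c_\beta(u_0)$ has $b+2$ digits in two's complement, and each digit is a table in these four integers. Parallel copies of Lemma A.2 produce all the digits with width $C_sd^skw$ and depth $Cw$.
3. *Calculate.* The digits of $\tilde u-u_0$ are the trailing digits of $\tilde u$. The sum defining $\tilde f/B$ takes at most $(s+1)(d+1)^s$ additions and multiplications of numbers with at most $C_skd$ digits. Schoolbook arithmetic does this with $C_s(kd)^{s+2}\le C_sw$ NAND gates. Each gate is a threshold unit $\mathbf 1\{1-y-y'\ge0\}$. Using one gate per layer and carrying all earlier values needs width and depth $C_sw$. The value $\tilde f(u)$ is an affine function of the output digits.

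Finally, clip the output to $[-B,B]$ by $y\mapsto\rho(y+B)-\rho(y-B)-B$, which preserves (6). Replace the extended units as in Appendix E. The resulting ReLU networks are bounded by $B$ and converge at every point to the clipped $\tilde f$. By bounded convergence, a sufficiently large $\Lambda$ gives the required $\phi$. $\square$

### G. Proof of Theorem 3

*Proof:* Condition on the earlier batches, so that $\pi=\pi_j$ is fixed. With $C_s$ from Theorem 2, choose an integer $k_0\ge0$, depending only on $s,\kappa,N_0$, such that

$$C_sd^s2^{-k_0d}\le\frac1{\kappa(N_0+2)}\quad\text{for all }d\ge1.$$

Put $k=\lfloor\log_{16}\tau\rfloor-k_0$. If $k<1$, then $\tau^\zeta\lesssim1$, and (3) holds because both errors are $\lesssim1$. Assume now that $k\ge1$. Then $16^{kd}\le\tau^d\le n$, so both $k$ and $d$ are at most $\log n$.

*Approximation error.* By (2) and $K-1\ge\mathcal D/(N_0+2)$,

$$C_sd^sk2^{kd}\le C_sd^s2^{-k_0d}\,\tau^{d/4}\log n\le\min\{\mathcal W,K-1\}.$$

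By (1), the networks of Theorem 2 therefore belong to $\mathcal F$. Applying that theorem to $(\mu+\mu P^\pi)/2$ gives $\mathcal E_{\rm app}\lesssim d^s\tau^{-\zeta}$.

*Statistical error.* Let $p=2d+1$ and

$$V_i=\big(X_i,A_i,X_i',\pi(X_i'),R_i/R_{\max}\big)\in[0,1]^p.$$

These variables have a common law $\lambda$ and inherit the mixing bound. For $Q,O\in\mathcal F$, put

$$g_\pm(u,u',y)=O(u)\pm\big[Q(u)-R_{\max}y-\gamma Q(u')\big].$$

Then $|g_\pm|\le G$, and $g_\pm\in\mathcal N_p(10\mathcal W,\mathcal D)$ by (1). Moreover,

$$\widehat{\mathcal L}(Q,O)-\mathcal L(Q,O)=\tfrac14(\lambda_n-\lambda)(g_+^2-g_-^2),$$

$$g_\pm^2=\int_0^G2t\big(\mathbf 1\{g_\pm-t>0\}+\mathbf 1\{-g_\pm-t>0\}\big)\,dt.$$

The network class is closed under negation and addition of constants. Hence $\mathcal E_{\rm sta}$ is at most $G^2$ times the supremum in Theorem 1, with $W=10\mathcal W$ and $L=\mathcal D$.

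Take $m=\lceil n/N\rceil\le n$. Then $m/n\le2/N$ and $\alpha_m\le\bar\alpha e^{-\bar aN}$. Since $\tau^{d/2}=\sqrt N\,\tau^{-\zeta}$, condition (2) gives

$$WL\lesssim d^{s+1}\sqrt N\,\tau^{-\zeta}(\log n)^2.$$

Using $d\le\log n$, the first term in Theorem 1 is

$$\lesssim d^{s+1}\tau^{-\zeta}(\log n)^{5/2}\le d^{s+1/2}\tau^{-\zeta}(\log n)^3.$$

The exponent in the second term is $\lesssim\sqrt N(\log n)^{s+6}$. As $\log n=(1+1/\eta)\log N$, this is at most $\bar aN/2$ plus a constant. The second term is therefore $\lesssim e^{-\bar aN/2}\lesssim N^{-1/2}\le\tau^{-\zeta}$.

These bounds are uniform in $\pi$, which proves (3). The bound on the excess risk follows from Lemma 1 and $\mathcal L_{\mathcal H}(Q^\pi)=0$. $\square$

### H. Proof of Theorem 4

*Proof:* Assumption 1 allows us to use the second part of Lemma 1. By Jensen's inequality and (3),

$$\mathbb E\|\varepsilon_j\|_{L_2(\mu)}\lesssim d^{s/2+1/4}N^{-\zeta/(2d+4\zeta)}(\log n)^{3/2}$$

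for every $1\le j<J$. Substituting this into Proposition 1 proves the theorem. $\square$
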